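# Finite-horizon reinforcement learning can require one value function per stage

Claude

*Autonomous unpublished manuscript*

**Abstract** Value-based algorithms for $H$-horizon reinforcement learning (RL) usually keep a value function for every stage, even when transitions and rewards do not depend on the stage. Li and Littman asked how their algorithm REKWIRE could avoid these $H$ sets of weights. We show that, for general function classes, no algorithm can. For every $\eta\in(0,1)$ and all large $H$, we construct two-action Markov decision processes (MDPs) with stage-independent dynamics, and a finite Bellman-complete class $\mathcal F$ of linear functions of polynomially many stage-independent features. Any agent that keeps at most $(1-\eta)H\log_2|\mathcal F|$ bits between episodes loses $\Omega_\eta(H)$ expected reward in every episode of one of these MDPs. The leading constant in the memory bound is optimal. For linear optimal value functions in dimension $d\ge CH^2\log H$, the construction gives a lower bound of $\Omega(dH/\log H)$ bits. Our complete class is necessarily non-convex: with convexity, a constant number of functions limits the loss to any fixed fraction of $H$.

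**Keywords** Reinforcement learning · Space complexity · Value function approximation · Bellman completeness · Lower bounds

**Mathematics Subject Classification (2020)** 68T05 · 90C40

## 1 Introduction

A main attraction of model-free reinforcement learning is its small memory: the agent keeps value functions and discards the model. In a discounted problem, one optimal value function suffices. In a problem with horizon $H$, dynamic programming produces $H$ of them.

The algorithm REKWIRE of Li and Littman [8] learns these functions with $H$ copies of a "Knows What It Knows" (KWIK) regression algorithm. Yet in their formulation, the transitions, rewards and features are the same at all stages. In their experiments Sarsa uses a single weight vector, and they leave open how REKWIRE might avoid keeping $H$ of them [8, Section 4.2].

There are good reasons to expect a saving. With rewards in $[0,1]$, consecutive optimal value functions differ by at most one on a scale of $H$. An agent that consistently misjudges the deadline by $\Delta$ steps loses at most $\Delta$. The obvious lower bound, which puts an unrelated problem at every stage, needs stage-dependent dynamics. Moving the stage into the state does not rescue that bound, because a single value function then contains all $H$ solutions.

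This paper shows that the saving can nevertheless be impossible. The main contribution is a family of two-action MDPs with a finite, Bellman-complete class $\mathcal F$ of linear functions for which:

- an agent with $H\log_2|\mathcal F|$ bits learns an optimal policy in polynomially many episodes;
- an agent with $(1-\eta)H\log_2|\mathcal F|$ bits loses a constant fraction of $H$ in every episode of some member of the family.

The lower bound allows unlimited experience, unlimited computation and any encoding of the stored information. The feature dimension is of order $H^2\log H$, and the fraction lost is a small constant depending on $\eta$.

Two shorter results delimit the phenomenon. For convex Bellman-complete classes, a known horizon-randomization technique gives loss $\epsilon$ with $\lceil H^2/\epsilon^2\rceil$ functions. Even for lookup tables, however, order $H/(1+\epsilon)$ bits per state are needed when there are sufficiently many states.

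Section 2 defines agents with bounded memory. Section 3 gives the construction and the lower bound, and then treats convex classes. Section 4 considers lookup tables. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Agents with bounded memory

We restrict only what the agent carries from one episode to the next. A *policy* maps the history of the current episode (states, actions and rewards) to a distribution over actions.

**Definition 1** A *$B$-bit agent* has at most $2^B$ memory states, each associated with a policy. In every episode it follows the policy of its current memory state, and afterwards it updates that state in an arbitrary way. The policies and the update rule may depend on the family of possible environments, the features and the function class, but not on which environment is the true one.

Working memory and private randomness within an episode are free, since they can be absorbed into the policy. Weights, counters and stored transitions count toward $B$ if they outlive the episode.

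Our lower bounds exhibit an environment in which *all* of the agent's policies are poor. The update rule is then irrelevant, and the agent's sample complexity of exploration at that accuracy is infinite.

## 3 Memory requirements of value-function approximation

### 3.1 Preliminaries

As in [8], an MDP is a tuple $\langle S,A,T,R,H,\mu_0\rangle$. The transition function $T$ and the reward function $R:S\times A\to[0,1]$ do not depend on the stage, and $\mu_0$ is the start-state distribution. We take $S$ countable and $A$ finite, and write $[H]=\{1,\dots,H\}$. The *loss* of a policy is the optimal expected $H$-step return minus its own.

It is convenient to index value functions by the number $\tau$ of remaining steps. The Bellman backup is
$$
(\Gamma f)(s,a)=R(s,a)+\sum_{s'}T(s,a,s')\max_{a'}f(s',a').
$$
Let $Q_0=0$, $Q_\tau=\Gamma Q_{\tau-1}$ and $V_\tau(s)=\max_aQ_\tau(s,a)$. Thus $Q_\tau$ is the optimal Q-function at stage $H+1-\tau$.

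**Definition 2** Classes $\mathcal F_0\subseteq\dots\subseteq\mathcal F_H=\mathcal F$ of functions on $S\times A$ are *Bellman-complete* if $0\in\mathcal F_0$ and $\Gamma\mathcal F_{\tau-1}\subseteq\mathcal F_\tau$ for all $\tau\in[H]$.

In the terminology of [8], the slack at each stage is then zero whenever the next stage's estimate belongs to its class. Completeness also gives $Q_\tau\in\mathcal F$. For finite $\mathcal F$, therefore, $\lceil H\log_2|\mathcal F|\rceil$ bits always describe an optimal policy.

### 3.2 A sharp lower bound

In our MDPs, the state carries a *bet* on the number of remaining steps. The bet is audited at random times. An audit of the bet "$z$ steps remain" asks for a random bit of the weight vector of $Q_z$. Passing makes later audits slightly rarer and cheaper, so an agent that always passes pays a bounded total. Failing reverses this progress. Since $z$ counts down, the agent is examined on nearly all weight vectors, unless it keeps paying to change its bet.

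The features do not know the stage, so an audit perturbs all $H$ value functions. We make the unwanted perturbations small, and we price changes of bet so that the Bellman equations still hold exactly.

**Parameters.** Fix $\eta\in(0,1)$ and integers $H\ge2$ and $m\ge1$. Let $h_2$ be the binary entropy function. Define $p\in(0,1/2)$ and $\rho$ by
$$
h_2(p)=\eta/8,\qquad \rho=p\eta/24.
$$
Lemma 1 in the appendix gives an odd $r=O(\rho^{-2}\log H)$ and unit vectors $u_1,\dots,u_H\in\{\pm r^{-1/2}\}^r$ whose pairwise inner products have magnitude at most $\rho$. Put $u_z=0$ for integers $z\notin[H]$, and let $\kappa(z,\tau)=u_z^\top u_\tau$.

There is one MDP $M_k$ for each *key* $k\in\{\pm1\}^{m\times H}$. The actions are $\pm1$.

**Bets.** A bet $b=(\beta,z,x)$ consists of a *level* $\beta\in\mathbb R$, a *counter* $z\in\mathbb Z$ and a *stake* $x\in(0,1]$. Its *profile* is
$$
C_b(\tau)=\beta-|\tau-z|+(2-x)\mathbf 1[\tau=z],\qquad \tau\in\mathbb Z.
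$$
Write $b^-=(\beta,z-1,x)$, so that $C_{b^-}(\tau)=C_b(\tau+1)$.

**Transitions.** There are three kinds of state.

1. A *waiting state* holds one bet $b=(\beta,z,x)$. Under either action, with probability $x$ the next state is the audit state $(b^-,i)$, where the row $i\in[m]$ is uniform. Otherwise it is the waiting state holding $b^-$.

2. An *audit state* $(b,i)$ also holds one bet $b=(\beta,z,x)$. Action $a$ determines
$$
\ell(\tau)=\frac x2\Big(|\kappa(z,\tau)|-a\,k_{i\tau}\,\kappa(z,\tau)\Big)\quad\text{for }\tau\in[H],\tag{1}
$$
with $\ell(\tau)=0$ elsewhere. Define bets $b_j=(\beta_j,z+j,x_j)$ for $j\in\mathbb Z$ by
$$
\begin{aligned}
x_0&=\min\{1,(1-\rho)x+\ell(z)\},&\beta_0&=\beta+x_0-x-\ell(z),\\
x_j&=1,&\beta_j&=\beta-|j|-\ell(z+j)-1\quad(j\ne0).
\end{aligned}\tag{2}
$$
The next state is the selection state holding $(b_j^-)_{j\in\mathbb Z}$.

3. A *selection state* holds a family $(b_j)_{j\in Y}$. The two actions choose between two parts of $Y$:
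   - $\mathbb Z$ splits into $\{0\}$ and $\mathbb Z\setminus\{0\}$;
   - $\mathbb Z\setminus\{0\}$ splits into the positive and the negative integers;
   - a half-line splits into its endpoint and the rest. Choosing the rest is called a *move*.

   If the chosen part $Y'$ is a singleton $\{j\}$, the next state is the waiting state holding $b_j^-$. Otherwise it is the selection state holding $(b_j^-)_{j\in Y'}$.

The start state is the waiting state holding $(0,H,1)$. Let $S$ consist of all states obtainable from it in finitely many steps, with an arbitrary sign vector in place of $(k_{i\tau})_\tau$ at each audit. This set is countable and does not depend on $k$.

For $z\in[H]$, an audit is *failed* if $a\ne k_{iz}$. We have $\ell(z)=x$ at a failed audit and $\ell(z)=0$ at any other. Moreover,
$$
0\le\ell(\tau)\le\rho x\quad(\tau\ne z),\qquad \beta-x\le\beta_0\le\beta-\rho x.\tag{3}
$$
For the second claim, note that $\beta_0=\beta-\rho x$ unless the cap in (2) applies. If it applies, the audit was failed and $\beta_0=\beta+1-2x$, which also lies in the stated range.

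**Rewards.** Let $P_s$ be the pointwise maximum of the profiles of the bets held by $s$. All successors $s'$ of a pair $(s,a)$ hold the same bets, so we may define $P_{s,a}(\tau)=P_{s'}(\tau-1)$. The reward is deterministic:
$$
R(s,a)=\frac12+\frac{P_{s,a}(1)-P_s(0)}{14}=\frac12+\frac{P_{s'}(0)-P_s(0)}{14}.\tag{4}
$$

We first show that these MDPs are easy for an agent with enough memory.

**Theorem 1** *The family $\{M_k\}$ has the following properties.*

*I. Rewards lie in $[0,1]$, and for all $\tau\ge1$,*
$$
Q_\tau(s,a)=\frac\tau2+\frac{P_{s,a}(\tau)-P_s(0)}{14},\qquad V_\tau(s)=\frac\tau2+\frac{P_s(\tau)-P_s(0)}{14}.\tag{5}
$$

*II. There are features $\phi:S\times A\to[-1,1]^{H+mr}$ and classes $\mathcal F_0\subseteq\dots\subseteq\mathcal F_H=\mathcal F$ of linear functions of $\phi$, all independent of $k$, that are Bellman-complete in every $M_k$. The weights have norm at most $H+\sqrt m$, and $2^m\le|\mathcal F|\le H2^m+1$.*

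*III. Some $mH$-bit agent, with probability at least $1-\delta$, acts optimally in all episodes after the first $\lceil m\ln(m/\delta)\rceil$.*

*Proof* We begin by showing that at an audit state,
$$
P_{s,a}=\max_jC_{b_j}=C_b-\ell.\tag{6}
$$
By (2), $C_{b_j}$ equals $C_b-\ell$ at the point $z+j$. It remains to check that it is no larger elsewhere. For $j=0$ and $\tau\ne z$, (3) gives
$$
C_{b_0}(\tau)\le\beta-\rho x-|\tau-z|\le C_b(\tau)-\ell(\tau).
$$
For $j\ne0$ and $\tau\ne z+j$, the triangle inequality and $\ell\le1$ give
$$
C_{b_j}(\tau)\le\beta-1-|j|-|\tau-z-j|\le\beta-1-|\tau-z|\le C_b(\tau)-\ell(\tau).
$$
This proves (6).

Next, at every state,
$$
\max_aP_{s,a}(\tau)=P_s(\tau)\quad\text{for all }\tau.\tag{7}
$$
This is immediate at waiting states. At selection states it holds because the two parts cover $Y$. At audit states it follows from (6), because for each $\tau$ some action makes $\ell(\tau)=0$.

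To bound the rewards, we show that $|P_{s,a}(1)-P_s(0)|\le7$. The difference is at most $3$ at a waiting state and at most $4$ at an audit state. At a selection state, let $\beta$ be the level of the bet last audited, and write the current counter of $b_j$ as $z+j$. By (2) and (3), $C_{b_j}$ is uniformly within $2$ of
$$
D_j(\tau)=\beta-|j|-|\tau-z-j|.
$$
Each $D_j$ is $1$-Lipschitz in $\tau$. When $j$ takes one step away from zero, $D_j(\tau)$ decreases by an amount in $[0,2]$. Hence each of the permitted splits lowers $\max_{j\in Y}D_j$ by at most $2$. The difference is thus at most $2+2+1+2=7$.

Equation (5) follows by induction. The formula for $V_0$ is trivial. Adding (4) to the formula for $V_{\tau-1}(s')$ gives the formula for $Q_\tau$, and (7) then gives the one for $V_\tau$. This proves part I.

For part II, observe that $P_s$ never depends on the key, and that $P_{s,a}$ depends on it only at audit states. Let $g_\tau(s,a)\in[0,H]$ be the average of $Q_\tau(s,a)$ over all keys. Then $Q_\tau=g_\tau$ except at audit states, where (1), (5) and (6) give
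$$
Q_\tau(s,a)=g_\tau(s,a)+\tfrac1{28}\,x\,a\,k_{i\tau}\,u_z^\top u_\tau.
$$
Writing $e_i$ for standard basis vectors, define
$$
\phi(s,a)=\Big(\frac{g_1(s,a)}H,\dots,\frac{g_H(s,a)}H;\ xa\,e_i\otimes u_z\Big),\qquad
\theta_{\tau,v}=\Big(He_\tau;\ \frac{v\otimes u_\tau}{28}\Big)
$$
for $v\in\{\pm1\}^m$. The second block of $\phi$ is zero outside audit states. The function $f_{\tau,v}=\theta_{\tau,v}^\top\phi$ equals $Q_\tau$ in any MDP whose key has $v$ as column $\tau$. Let
$$
\mathcal F_\tau=\{0\}\cup\{f_{\sigma,v}:1\le\sigma\le\tau,\ v\in\{\pm1\}^m\}.
$$
By (5), $V_\sigma$ does not depend on the key. Hence $\max_af_{\sigma,v}(s,a)=V_\sigma(s)$ for every $v$. In every $M_k$ we therefore have $\Gamma f_{\sigma,v}=Q_{\sigma+1}$ and $\Gamma0=Q_1$, which proves completeness. The bounds on the weights and on $|\mathcal F|$ follow from the definitions.

For part III, the start state has stake $1$, so stage $2$ is always an audit of a uniform row $i$ with counter $H-1$. Since $r$ is odd, $\kappa(H-1,\tau)\ne0$ for all $\tau\in[H]$. By (1) and (6), the next state reveals all of row $i$. The agent keeps an $m\times H$ sign matrix, overwrites the revealed row after each episode, and acts optimally for the stored key. After $t$ episodes, some row is still unseen with probability at most $me^{-t/m}$. □

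After rescaling by polynomial factors, the functions in part II fall under the realizable KWIK linear regression of [13]. The obstacle in the next theorem is therefore memory alone.

**Theorem 2** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds whenever $H\ge C$ and $m\ge CH^2$. For every $B$-bit agent with $B\le(1-\eta)mH$, there is a key $k$ such that each of the agent's policies has loss at least $cH$ in $M_k$.*

*Proof* **Step 1: choosing the key.** Consider all histories, under all keys, that end in an audit state, and erase the row of that last state. Each step of such a history is specified by an action together with either one of $m+1$ outcomes of a waiting state or one of $2^H$ sign vectors. Rewards are determined by the states, by (4). The number of these histories is thus at most
$$
N=H\big(2(m+1)2^H\big)^H.
$$
For large $C$ we have $\log_2N\le\eta m/8$ and $1/m\le\eta/4$.

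A policy and such a history determine a vector in $[0,1]^m$, whose $i$-th entry is the probability of action $+1$ when the erased row is $i$. Each policy thereby defines a list of at most $N$ vectors, and this list does not depend on the key. By Lemma 2, there is a key for which each list knows at most
$$
\frac{(1-\eta)mH+H}{(1-\eta/4)m}\le\Big(1-\frac\eta2\Big)H
$$
columns, in the sense defined there.

Fix this key and any one of the agent's policies. Let $U\subseteq[H]$ be the set of columns its list does not know, so that $|U|\ge\eta H/2$. Rows are drawn uniformly. Hence, *whatever the preceding history, an audit with counter in $U$ is failed with probability at least $p$.*

Let $\mathcal W$ be the random set of stages $h\le H-1$ spent in waiting states. For $h\in\mathcal W$, write $x^{(h)}$ and $z^{(h)}$ for the stake and the counter. Let $n_a$ and $n_m$ be the numbers of audits and moves in stages $1,\dots,H$, and put
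$$
n_U=\big|\{h\in\mathcal W:z^{(h)}-1\in U\}\big|,\qquad
X=\mathbf E\sum_{h\in\mathcal W}x^{(h)}=\mathbf E\,n_a.
$$

**Step 2: audits and moves are costly.** Let $L(s)$ be the largest level among the bets held by $s$. It starts at zero and never increases. By (2) and (3), an audit with stake $x$ lowers it by at least $\rho x$, and a move lowers it by at least $1-\rho\ge1/2$. A waiting stage leads to an audit with probability equal to its stake. By the Cauchy–Schwarz inequality,
$$
-\mathbf E\,L(s_{H+1})\ge\rho\,\mathbf E\sum_{h\in\mathcal W}\big(x^{(h)}\big)^2+\frac{\mathbf E\,n_m}2\ge\frac{\rho X^2}H+\frac{\mathbf E\,n_m}2.
$$
The rewards (4) telescope, and $P_{s_1}(H)=1$. By (5), the loss equals $(1-\mathbf E\,P_{s_{H+1}}(0))/14$. Since $P_s(0)\le L(s)+2$,
$$
\text{loss}\ \ge\ \frac1{14}\Big(\frac{\rho X^2}H+\frac{\mathbf E\,n_m}2-1\Big).\tag{8}
$$

**Step 3: stakes cannot stay small on $U$.** Let $\omega(s)$ be the largest value of $1/x$ among the bets held by $s$. It starts at $1$, is always at least $1$, and can increase only at an audit. There it changes from $1/x$ to $1/x_0$.

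If the audit is not failed, the change is $\rho/((1-\rho)x)\le2\rho/x$. If it is failed, then
$$
\frac1{x_0}\le\max\Big\{1,\frac2{3x}\Big\}\le\frac2{3x}+\frac13,
$$
so the change is at most $-(1-x)/(3x)$.

Charge each audit to the waiting stage $h$ just before it. The audit occurs with probability $x^{(h)}$, so the conditional expected charge is at most
$$
2\rho-\frac p3\big(1-x^{(h)}\big)\mathbf 1\big[z^{(h)}-1\in U\big].
$$
The charges sum to at least $\omega(s_{H+1})-\omega(s_1)\ge0$. Taking expectations and rearranging gives
$$
\mathbf E\,n_U\le\frac{6\rho H}p+X=\frac{\eta H}4+X.\tag{9}
$$

**Step 4: avoiding $U$ requires audits or moves.** Let $h<h'$ be consecutive waiting stages. Then
$$
z^{(h')}=z^{(h)}-(h'-h)+j,
$$
where $j$ is the index selected in between, or $j=0$ if there was no audit. Selecting $j\ne0$ takes $|j|-1$ moves and gives $h'-h=|j|+4$. So the counters at waiting stages strictly decrease, and the selected values of $|j|$ sum to at most $n_a+n_m$.

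It follows that the numbers $z^{(h)}-1$, for $h\in\mathcal W$, are distinct and lie between $1-n_a-n_m$ and $H-1$. At most $n_a+n_m$ of them fall outside $[H]$.

Apart from moves, each audit accounts for at most four non-waiting stages. Hence $|\mathcal W|\ge H-1-4n_a-n_m$. The numbers $z^{(h)}-1$ therefore miss at most $1+5n_a+2n_m$ elements of $[H]$, and
$$
n_U\ge\frac{\eta H}2-1-5n_a-2n_m.\tag{10}
$$

**Step 5: conclusion.** For $H\ge20/\eta$, inequalities (9) and (10) give
$$
6X+2\,\mathbf E\,n_m\ge\frac{\eta H}4-1\ge\frac{\eta H}5.
$$
Thus $X\ge\eta H/60$ or $\mathbf E\,n_m\ge\eta H/20$. In either case, (8) shows that the loss is at least $(\rho\eta^2H/3600-1)/14$. For large $C$ this is at least $cH$ with $c=\rho\eta^2/10^5$. □

The following corollary restates the bound in terms of the class size and the dimension.

**Corollary 1** *The following hold for two-action MDPs with stage-independent dynamics and features.*

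*I. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $H$, some family of MDPs has a finite Bellman-complete class $\mathcal F$ of linear functions in dimension $O_\eta(H^2\log H)$ with this property: every agent with at most $(1-\eta)H\log_2|\mathcal F|$ bits has loss at least $cH$ in every episode of some member.*

*II. There is an absolute constant $C$ such that, for $H\ge C$ and $d\ge CH^2\ln H$, some family of MDPs has optimal Q-functions linear in $d$ known features with this property: every agent with at most $dH/(C\ln H)$ bits has loss at least $H/C$ in every episode of some member.*

*Proof* For part I, apply both theorems with $\eta/2$ in place of $\eta$ and with the smallest permitted $m$. Since $\log_2|\mathcal F|\le m+\log_2(H+1)$, we have $(1-\eta)\log_2|\mathcal F|\le(1-\eta/2)m$ for large $H$. For part II, take $\eta=1/2$ and $m=\lfloor(d-H)/r\rfloor$, and pad the features with zeros. □

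In particular, an agent that keeps the exact optimal value functions for any 99% of the stages, and nothing else, still loses $\Omega(H)$ in the worst case.

### 3.3 Convex classes

Theorem 2 cannot be extended to convex Bellman-complete classes. The reason is the maturity randomization of Carr [3], which was developed for stochastic control in [2]. We include the short discrete argument to show where convexity enters.

**Proposition 1** *Suppose $\mathcal F_0\subseteq\dots\subseteq\mathcal F_H$ are Bellman-complete and convex. For every $K\in[H]$, some $K$ members of $\mathcal F_H$ determine a randomized policy whose loss is at most $H/\sqrt K$ from every start state.*

*Proof* Let $q=K/H$. Give the agent a private clock that starts at $K$ and decreases by one with probability $q$ after each step. The number $N$ of steps until it reaches zero has mean $H$ and variance at most $H^2/K$.

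Apply value iteration to the problem that ends when the clock reaches zero. With $G_j^0=G_0^t=0$, its iterates at clock value $j$ are
$$
G_j^t=(1-q)\,\Gamma G_j^{t-1}+q\,\Gamma G_{j-1}^{t-1}.
$$
Completeness and convexity give $G_j^t\in\mathcal F_t$. The agent stores $G_1^H,\dots,G_K^H$. It acts greedily for $G_j^H$ when the clock shows $j\ge1$, and arbitrarily afterwards.

Rewards are nonnegative, so $G_j^H\le G_j^{H+1}$. Summing this Bellman inequality along the greedy trajectory, continued past stage $H$ if necessary, gives
$$
\mathbf E\sum_{t=1}^NR(s_t,a_t)\ge\max_aG_K^H(s_1,a)\ge V_H(s_1)-\mathbf E(H-N)^+.
$$
The second inequality holds because one could follow the $H$-step optimal policy for $\min\{N,H\}$ steps. Cutting the greedy trajectory at stage $H$ costs at most $\mathbf E(N-H)^+$. The loss is thus at most $\mathbf E|N-H|\le H/\sqrt K$. □

## 4 An example with lookup tables

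Proposition 1 gives a saving only when the permitted loss exceeds $\sqrt H$. At constant loss, the factor $H$ is needed even for lookup tables, which are convex and closed under every backup.

**Theorem 3** *There is an absolute constant $C$ such that the following holds for $H\ge C$, $0<\epsilon\le H/C$ and finite $S$ with $|S|\ge CH\ln H$. For every agent with at most $|S|H/(C(1+\epsilon))$ bits, there is a two-action MDP on $S$ in which each of its policies has loss greater than $\epsilon$.*

*Proof* Put
$$
\Delta=\lfloor600\epsilon\rfloor+1,\qquad n=\Big\lfloor\frac{H-1}{2\Delta}\Big\rfloor,\qquad q=\frac1{30\Delta}.
$$
Use $n$ *offer* states and *chain* states $0,\dots,2n\Delta$. The remaining $m\ge|S|-2H$ states are *data* states. The key is $k\in\{\pm1\}^{m\times n}$, and the start state is a uniform data state.

- In data state $i$, with probability $q$ a uniform $j\in[n]$ is drawn after the action $a$ is chosen. If $a=k_{ij}$, the next state is offer $j$. In all other cases it is a uniform data state.
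- In offer $j$, declining leads to a uniform data state, and accepting leads to chain state $2j\Delta$.
- The chain counts down to $0$, which is absorbing.

The reward is $1$ in chain states $\Delta+1,\dots,2\Delta$. It is $0$ in chain states $1,\dots,\Delta$, and $1/2$ everywhere else. Entering the chain from offer $j$ with $\tau$ steps left therefore earns
$$
g_j(\tau)=\tfrac12\big(\Delta-|\tau-(2j-1)\Delta|\big)^+
$$
above the baseline of $1/2$ per step. These functions have disjoint supports in $[H-2]$, and each sums to $\Delta^2/2$. Let $W=q\Delta^2/2=\Delta/60$.

Consider the policy that plays $k_{ij}$ in data state $i$ at stage $h$ whenever $g_j(H-h-1)>0$, and accepts exactly the offers of positive value. It ever accepts with probability at most $2n\Delta\cdot q/n=1/15$. At any given stage it is in an offer state with probability at most $1/30$, and hence in a data state with probability at least $0.9$. Its expected return is at least $H/2+0.9W$.

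Now form lists as in Step 1 of Theorem 2, erasing the last data state from each history. Here $N\le H(2|S|)^H$, so $\log_2N\le0.08m$ for large $C$. Also $B\le mn/60$ and $m\ge300$. Lemma 2, with $p=1/4$ and $\gamma\ge m/10$, gives a key for which each list knows at most $n/5$ columns.

At each stage, offer $j$ is generated with probability at most $q/n$ if column $j$ is known, and at most $3q/(4n)$ otherwise. Each of the agent's policies thus has expected return at most
$$
\frac H2+\Big(\frac15+\frac45\cdot\frac34\Big)W=\frac H2+0.8W.
$$
Its loss is at least $0.1W=\Delta/600>\epsilon$. □

## 5 Related work

The question studied here comes from Li and Littman [8]. Measuring model-free algorithms by their space requirements goes back at least to delayed Q-learning [12]. Episodic Q-learning [6] keeps a table for each stage. The linear method of Zanette and Wainwright [15] avoids storing past transitions, but its memory still grows with $H$. Both allow stage-dependent dynamics, where a factor $H$ is to be expected. For discounted and average-reward tabular problems with a generative model, near-optimal sample complexity has recently been obtained with $\tilde O(|S||A|)$ memory [17]. We know of no earlier lower bound showing that a factor $H$ is needed when both dynamics and features are stage-independent.

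Several papers exploit stage-independence in finite-horizon problems. Chatterjee and Ibsen-Jensen [4] bound the size of the counter that a near-optimal strategy needs within an episode. That resource is free in our model. SIFTER [11] reduces the space used by value iteration when the model is available. The results of [9, 16] compare stationary and non-stationary policies up to multiplicative factors, in order to remove the horizon from tabular sample bounds.

Lower bounds for linear value functions [5, 14] concern samples, and they rely on the absence of Bellman completeness. With completeness and small eluder dimension, polynomially many samples suffice [7]. Our examples lie in this statistically tractable setting.

We borrow several ingredients. Nearly orthogonal features are used in [5, 14], and geometrically shrinking values in [14]. The telescoping reward (4) is a form of potential-based shaping [10]. Lemma 2 is a list version of the entropy bound for random access codes [1]. Proposition 1 adapts [2, 3]. The new element is the system of bets and audits, which makes a stage-independent MDP test nearly all of its value functions while each of them remains short to describe.

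## 6 Discussions and conclusions

For general Bellman-complete classes, keeping one value function per stage is asymptotically optimal in the worst case. This includes the leading constant, and it remains true if any loss of order $o(H)$ is acceptable. A method that shares weights across stages must use further structure, such as convexity.

Three limits of the result should be noted. First, our construction needs dimension of order $H^2\log H$ or more, and its bound in terms of $d$ is a logarithmic factor below $dH$. We do not know whether either restriction is necessary.

Second, for convex complete classes, the factor by which memory must exceed that of one function lies between roughly $H/\epsilon$ and $\min\{H,H^2/\epsilon^2\}$ when $\epsilon\ge1$. We have not closed this gap.

Third, the lower bounds concern problems with a true deadline. They do not rule out a direct reduction from discounted RL to KWIK regression that keeps a single weight vector.

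## Appendix: Lemmas

Both lemmas use standard probabilistic arguments.

**Lemma 1** *Let $H\ge2$ and $r\ge4\rho^{-2}\ln H$. There are $u_1,\dots,u_H\in\{\pm r^{-1/2}\}^r$ with $|u_z^\top u_\tau|\le\rho$ whenever $z\ne\tau$.*

*Proof* Choose all signs independently and uniformly. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-r\rho^2/2}\le2/H^2$. There are fewer than $H^2/2$ pairs. □

**Lemma 2** *Let $p\in(0,1/2)$, and suppose $\gamma=(1-h_2(p))m-\log_2N>0$. Fix at most $2^B$ lists, each containing at most $N$ vectors in $[0,1]^m$. Say that a list* knows *column $j$ of $k\in\{\pm1\}^{m\times n}$ if it contains a vector $v$ with*
$$
\frac1m\sum_{i=1}^m\big|v_i-\mathbf 1[k_{ij}=1]\big|<p.
$$
*Then there is a $k$ for which no list knows more than $(B+n)/\gamma$ columns.*

*Proof* Choose $k$ uniformly. For fixed $v$ and $j$, the summands $Y_i$ are independent, and $Y_i$ is equally likely to be $v_i$ or $1-v_i$. By convexity, $\mathbf E\,e^{-\lambda Y_i}\le(1+e^{-\lambda})/2$. With $\lambda=\ln((1-p)/p)$, Markov's inequality gives
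$$
\Pr\Big(\sum_iY_i<pm\Big)\le\Big(e^{\lambda p}\,\frac{1+e^{-\lambda}}2\Big)^m=2^{-(1-h_2(p))m}.
$$
A fixed list therefore knows a fixed column with probability at most $2^{-\gamma}$, independently across columns. Let $t=\lfloor(B+n)/\gamma\rfloor+1$. A union bound over lists and sets of columns shows that some list knows $t$ columns with probability at most $2^{B+n-\gamma t}<1$. □
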